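# One Extra Step Every $k$ Rounds: Polynomial-Time Equilibrium Oracles and Zero-Shot Guarantees for Pursuit-Evasion Games with Many Pursuers

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact equilibrium oracles for pursuit-evasion games (PEGs) on graphs take time exponential in the number of pursuers. The scalable substitutes used to train cross-graph policies have no worst-case guarantee, and neither do the trained policies. This paper shows that an arbitrarily small speed advantage removes both obstacles. Call pursuers *boosted* if they may take one extra step every $k$ rounds. For every fixed $k$ and on graphs of bounded doubling dimension, we give a polynomial-time algorithm whose boosted team does at least as well as the optimal team at ordinary speed. The number of pursuers is part of the input, the graph may have exits, no pursuer is added, and no value is lost. We then prove a zero-shot theorem for the same graphs. One finite table, independent of graph size and pursuer number, captures within $(1+1/k)T$ rounds whenever ordinary pursuers can capture within $T$ rounds while keeping the evader more than $T/k$ away from the exits. On arbitrary graphs, this second guarantee can be attained in polynomial time with $O(\log n)$ copies of each pursuer. Unless $\mathrm P=\mathrm{NP}$, the boost cannot be dropped and the logarithm cannot be improved.

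## 1 Introduction

In a graph-based pursuit-evasion game (PEG), $m$ pursuers try to capture an evader on an $n$-node graph, possibly before it reaches an exit. Dynamic programming (DP) solves the game by visiting its $n^{m+1}$ states. The problem is EXPTIME-complete when $m$ is part of the input [2, 3], and it needs $n^{m-o(1)}$ time under the Strong Exponential Time Hypothesis [4]. Recent work has therefore turned to reinforcement learning [1, 5, 6]. In particular, the Equilibrium Policy Generalization (EPG) framework of Lu et al. [1] trains one policy against equilibrium opponents on a corpus of graphs and then deploys it on unseen street maps.

Two parts of this approach lack a theory. The first is the oracle. Beyond three pursuers, EPG splits the team into small groups, and on graphs with exits it replaces DP by a matching heuristic. Neither substitute is known to approximate the optimum. The second is generalization. The zero-shot performance is an empirical finding, and it is not evident that a corpus of bounded size can serve graphs and teams of unbounded size. This leads to the following question:

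*Can an efficiently computed policy provably compete with the optimal team, for any number of pursuers and on graphs it has never seen?*

We answer it positively for pursuers that are faster than the benchmark by any fixed factor $1+1/k$.

- **A polynomial-time oracle (Theorem 1).** On graphs of bounded doubling dimension, we compute a boosted pursuer policy and an evader policy that enclose a common value. The boosted team earns at least the exact optimum of the ordinary team. This holds with and without exits, over an infinite horizon, and for any $m$.
- **Zero-shot transfer (Theorem 2).** Under a margin condition, which is vacuous without exits, an equilibrium policy transfers between any two instances that share a constant-size sketch. The number of training graphs needed depends on neither $n$ nor $m$.
- **Arbitrary graphs (Theorem 3).** Under the same margin condition, $O(\log n)$ copies of each pursuer can replace the assumption on the graph.
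- **Necessity (Theorem 4).** Without the boost, the game is NP-hard even in bounded doubling dimension. On arbitrary graphs, $\Omega(\log n)$ copies are needed unless $\mathrm P=\mathrm{NP}$.

To our knowledge, Theorem 1 is the first polynomial-time approximation scheme for these games with an unbounded number of pursuers. The closest result we know is the scheme of Abel et al. [7] for the critical speed ratio of one pursuer and one escaper in a polygon. They also trade reaction delay for speed, and they prove hardness for multi-agent versions.

Several of our tools are borrowed. Comparison with a slightly slower optimum is resource augmentation [8]. Following a simulated trajectory is the guide principle of differential games [9]. Discretization at a single scale is standard for pursuit in metric spaces [10]. Updating distant bodies less often and less precisely is familiar from $N$-body simulation [11]. The main new point is that such a multi-rate description stays valid against an adversary, preserves exact capture, and has only polynomially many states.

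## 2 Preliminaries

### 2.1 Graph-Based Pursuit-Evasion Game

**Rules and value.** An *instance* consists of a connected undirected graph $G=\langle\mathcal V,E\rangle$ with $n$ nodes, a possibly empty set of exits $X\subseteq\mathcal V$, and an initial state $s$. We write $d$ for the shortest path distance and $B(v,r)$ for the closed ball. The evader's positions are $e_0,e_1,\dots$. We assume that $e_0\notin X$ and that all $m$ pursuers start at distance at least $2$ from $e_0$.

In round $t=1,2,\dots$, each pursuer moves along at most one edge. The evader sees this and then moves along at most one edge. Fix a discount factor $\gamma\in(0,1)$.

- If some pursuer is now within distance $1$ of $e_t$, the evader is *captured* and the pursuers receive $\gamma^t$.
- Otherwise, if $e_t\in X$, the evader *escapes* and the pursuers receive $-\gamma^t$.

An infinite play pays $0$. The value of this perfect-information game is $V(s)$.

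**Relation to simultaneous moves.** A pursuer policy for this game keeps its guarantee when moves are simultaneous. Without exits, $V(s)=\gamma^{D(s)}$, where $D$ is the array computed by the DP algorithm of [1] when one adjacent pursuer suffices for capture. By [1, Theorem 1], this is the Nash value whenever a pure-strategy equilibrium exists.

For graphs with exits, [1] requires a pursuer to overlap the evader. The mixed Nash value of that game is at most $V(s)$. Indeed, take an optimal policy for pursuers who are shown the evader's move in advance, and run it one round late. Each overlap then becomes an adjacency in the same round. So $V(s)$ is a valid benchmark in both scenarios.

**Boosted pursuers.** Fix an integer $k\ge1$. A *boosted* pursuer may move along two edges in every round divisible by $k$. Let $V_k(s)$ be the value when all pursuers are boosted.

A pursuer *chases* if it always moves at full speed along a shortest path to the evader's current node. For a boosted chaser, the distance at the end of a round never grows, and it drops in every $k$-th round. Hence

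$$\text{a boosted chaser at distance at most } x \text{ captures within } kx \text{ rounds.}\tag{1}$$

Chasing alone is far from optimal. It can be slower than the best team by a factor of order $k$, and it leaves the exits unguarded.

### 2.2 Doubling Dimension and Nets

A graph has *doubling dimension* at most $\delta\ge1$ if every ball can be covered by $2^\delta$ balls of half the radius [12]. Grids of fixed dimension are examples. So is every street map whose distances are within a constant factor of Euclidean ones.

For an integer $r\ge0$, an *$r$-net* of a set $W$ is a maximal subset with pairwise distances at least $r+1$. Every point of $W$ is within distance $r$ of the net, and a $0$-net is $W$ itself. Halving the radius repeatedly shows that

$$\text{a ball of radius } R\ge r+1 \text{ contains at most } \Big(\frac{4R}{r+1}\Big)^{\delta} \text{ points of an } r\text{-net.}\tag{2}$$

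## 3 Equilibrium Oracles for Boosted Pursuers

Section 3.1 reduces the team to $O(\log n)$ pursuers. This alone would give a DP with $n^{O(\log n)}$ states. Section 3.2 then describes the remaining team with $O(\log n)$ bits in total, which gives the oracle. Section 3.3 turns to transfer across graphs. All proofs are in Appendix A.

### 3.1 Reducing the Team to Logarithmic Size

For each $R=2,4,8,\dots$ with $R\le n$, consider the ring $\{v:R\le d(e_0,v)<2R\}$ and put $a=\lfloor R/(16k^2)\rfloor$. Choose an $a$-net of the ring and assign each node of the ring to a net point within distance $a$. This splits the ring into at most $(128k^2)^\delta$ *cells*, each of diameter at most $2a$.

Let $K=\lfloor(128k^3)^\delta\rfloor+1$. A cell is *crowded* if at least $K$ pursuers start in it.

An ordinary pursuer starting in a cell $Z$ can capture in round $t$ only if $d(e_t,Z)\le t+1$. The next lemma shows that $K$ boosted pursuers always meet this bound. They are therefore as good as any number of ordinary ones.

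**Lemma 1 (Crowded cells).** *Any $K$ boosted pursuers that start in a cell $Z$ can guarantee capture no later than the first round $\tau$ with $d(e_\tau,Z)\le\tau+1$, unless the game ends earlier.*

Let $F$ be the union of the crowded cells, and call the pursuers that start outside $F$ *free*. Their number $m'$ satisfies

$$m'\le K(128k^2)^\delta\log_2 n.\tag{3}$$

### 3.2 Multi-Rate Dynamic Programming

We represent each free pursuer by a *token* $(j,y)$, where $j\ge0$ is a level and $y$ is a node. A token of level $j$ is at distance of order $k2^j$ from the evader. It moves once every $2^j$ rounds, and its position is rounded to a net.

Put $A=32k$ and $r_j=\lfloor2^j/(16k)\rfloor$. Fix an $r_j$-net $N_j$ of $\mathcal V$ and a map $\pi_j:\mathcal V\to N_j$ with $d(v,\pi_j(v))\le r_j$. Note that $\pi_0$ is the identity. For integers $t,x\ge0$, define

$$\operatorname{lev}(t,x)=\max\big(\{0\}\cup\{j\ge 0:\ 2^j\mid t\ \text{ and }\ A2^j\le x\}\big).$$

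**The token game.** A free pursuer starting at $p$ contributes the token $(\operatorname{lev}(0,d(p,e_0)),\,p)$. A token $(j,y)$ is *due* in round $t$ if $2^j\mid t$.

In round $t$, the pursuer side may discard any tokens. It must replace each remaining due token $(j,y)$ by a token $(j',y')$ such that:

- **(C1)** $2^{j'}\mid t$ and $y'\in N_{j'}$;
- **(C2)** $d(y,y')\le\big(1+\frac1{4k}\big)2^j$;
- **(C3)** $d(y',e_{t-1})\le3A\,2^{j'}$, and if $j'\ge1$, also $d(y',e_{t-1})\ge(A-1)2^{j'}$.

The evader then moves as usual. It is captured if $d(e_t,F)\le t+1$, or if a token of level $0$ is within distance $1$ of $e_t$. Escapes and payoffs are unchanged. By (C1), a token placed with level $j$ is next due exactly $2^j$ rounds later.

The next two lemmas hold for every walk of the evader. They place the token game between the ordinary game and the boosted game.

**Lemma 2 (Rounding).** *Let an ordinary free pursuer visit $p_0,p_1,\dots$. Whenever its token is due in round $t$, replace it by $(j',\pi_{j'}(p_t))$ with $j'=\operatorname{lev}(t,d(p_t,e_{t-1}))$. These replacements satisfy (C1)–(C3). Moreover, if $d(p_t,e_t)\le1$, then the token is $(0,p_t)$ at the end of round $t$.*

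Conversely, a boosted pursuer can *track* its token. Whenever the token jumps from $y$ to $y'$, the pursuer appends a shortest path from $y$ to $y'$ to a queue. In each round, it traverses as many queued edges as it may. It can fall far behind, but it has always caught up by the time of a capture.

**Lemma 3 (Tracking).** *If a token has level $0$ and is within distance $1$ of $e_t$ at the end of round $t$, then the boosted pursuer tracking it stands on its node.*

> **Algorithm 1: Multi-rate DP**
>
> **Input:** graph $G$, exits $X$, initial state $s$, integer $k$.
>
> 1. Find the crowded cells and create a token for each free pursuer.
> 2. Solve the token game by backward induction, treating the tokens as a multiset. Obtain its value $\tilde V$ and optimal strategies $\tilde\mu,\tilde\nu$.
> 3. Pursuer policy $\mu$: in each crowded cell, $K$ pursuers play as in Lemma 1. The tokens are moved by $\tilde\mu$, and the free pursuers track them.
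> 4. Evader policy $\nu$: round the free pursuers to tokens as in Lemma 2, and reply according to $\tilde\nu$.
>
> **Output:** $\tilde V$, $\mu$, $\nu$.

**Theorem 1 (Polynomial-time oracle).** *On graphs of doubling dimension at most $\delta$, Algorithm 1 runs in time $n^{(2k)^{O(\delta)}}+O(m)$, and its policies can be executed within the same bound per round. The policy $\nu$ holds ordinary pursuers to a payoff of at most $\tilde V$. The policy $\mu$ earns boosted pursuers at least $\tilde V$ against every evader. In particular,*

$$V(s)\le\tilde V\le V_k(s).$$

Without exits, $\mu$ thus captures within $D(s)$ rounds. With exits, $\mu$ prevents escape whenever the ordinary team can. If $\tilde V<0$, then $\nu$ is an explicit escape strategy against the ordinary team.

### 3.3 Cross-Graph Transfer of Equilibrium Policies

Consider an instance together with an integer $T\ge1$.

- The pair is *winnable with margin* if ordinary pursuers have a policy that captures by round $T$ and keeps $d(e_t,X)>T/k$ at all times up to and including the capture. Without exits, this just says $D(s)\le T$.
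- A policy *secures* the pair if it always captures by round $(1+1/k)T$, before any escape.

With a margin, a single scale is enough. Put $r=\lfloor T/(100k^3)\rfloor$. The *landmarks* are the points of an $r$-net of $B(e_0,4T)$ that contains $e_0$. Let $\pi$ map each node of this ball to a landmark within distance $r$, with $\pi(e_0)=e_0$. The other parameters are as follows.

| Case | Block length $\rho$ | Hit radius $h$ | A landmark $z$ is *exposed* if |
|---|---|---|---|
| $r=0$ | $1$ | $1$ | $z\in X$ |
| $r\ge1$ | $8kr$ | $3\rho$ | $d(z,X)\le T/(2k)$ |

Let $L=\lceil T/\rho\rceil$. In both cases $L\le100k^3$. A pursuer is *relevant* if it starts within distance $2T+1$ of $e_0$.

A *route* is a sequence of landmarks $z_0=e_0,z_1,\dots,z_L$ with $d(z_{l-1},z_l)\le\rho+2r$.

A *plan* for a relevant pursuer at $p$ starts at $y_0=\pi(p)$. It chooses each landmark $y_l$ as a function of $z_0,\dots,z_{l-1}$, subject to $d(y_{l-1},y_l)\le\rho+4r$.

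The plan *covers* a route if there is $l\in\{1,\dots,L\}$ such that $d(y_l,z_l)\le h$ and none of $z_0,\dots,z_{l-1}$ is exposed.

**Lemma 4 (Plans).** *On any graph, a policy that wins with margin yields plans, one for each relevant pursuer, that together cover all routes. Conversely, boosted pursuers can execute any plans that cover all routes so as to secure the pair.*

In doubling dimension $\delta$, there are at most $(1600k^3)^\delta$ landmarks by (2). The number of plans is therefore at most some integer $Q=Q(k,\delta)$. Number the landmarks, with $e_0$ first. The *sketch* of the pair records:

- the number $L$ and the set of exposed landmarks;
- which distances between landmarks are at most $\rho+2r$, at most $\rho+4r$, and at most $h$;
- the number of relevant pursuers mapped to each landmark, capped at $Q$.

**Theorem 2 (Zero-shot transfer).** *Fix $k$ and $\delta$. Pairs of doubling dimension at most $\delta$ have at most $M=M(k,\delta)$ different sketches, and a sketch can be computed in time $O(n+m)$. The plans extracted from a policy that wins one pair with margin secure every pair with the same sketch. Consequently:*

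1. *One table with at most $M$ entries secures every such pair that is winnable with margin.*
2. *For any distribution on such winnable pairs, the table built from $N$ independent training samples secures a fresh sample with probability at least $1-M/N$.*

Without exits, the training policies can be the DP policies of [1], and $T$ need not be known. Let $R_0$ be the distance from $e_0$ to the nearest pursuer, so that $D(s)\ge(R_0-1)/2$. Try the values $T=\lfloor(1+1/k)^i\rfloor$ between $(R_0-1)/2$ and $kR_0$, and use the smallest one that has an entry in the full table. If there is none, chase. This captures within $(1+1/k)^2D(s)$ rounds.

On arbitrary graphs the sketch is no longer small, but the plans can still be chosen one pursuer at a time.

**Theorem 3 (Arbitrary graphs).** *Given any pair that is winnable with margin, one can compute in time $m\,n^{O(k^3)}$ a policy that secures it using $O(k^3\log n)$ boosted copies of each pursuer. The copies start at that pursuer's node.*

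## 4 Ablation of the Assumptions

Theorem 1 assumes a speed advantage and a bounded doubling dimension. Neither assumption can simply be removed, and the logarithm in Theorem 3 has the right order.

**Theorem 4 (Necessity).**

1. *There is a constant $\delta_0$ such that distinguishing $V(s)>0$ from $V(s)<0$ is NP-hard on graphs of doubling dimension at most $\delta_0$.*
2. *Fix $k\ge4$. There is $c>0$ for which the following holds unless $\mathrm P=\mathrm{NP}$. No deterministic polynomial-time policy with at most $\max\{1,c\log n\}$ boosted copies of each pursuer prevents escape on all pairs that are winnable with margin.*

The first part hides a satisfiability instance in a grid-like graph where one lost step is fatal. The second is a reduction from set cover, in the spirit of the logarithmic inapproximability of the cop number [13].

## 5 Conclusion

On graphs of bounded doubling dimension, the exponential cost of many pursuers disappears under any fixed speed advantage. One extra step every $k$ rounds gives a polynomial-time oracle that matches the optimal ordinary team, with or without exits. Under a margin condition, equilibrium policies also provably transfer to unseen graphs from a corpus of bounded size.

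These are complexity guarantees. The exponent in Theorem 1 and the constant $M$ in Theorem 2 are far too large for direct use, and we report no experiments. Theorem 2 concerns a table, not the network trained in [1]. We also do not treat rules under which several pursuers must be adjacent at once. It remains open whether Theorem 1 extends to all planar graphs, and whether its exponent can be made independent of $k$.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $R$ and $a$ be the parameters of the ring containing $Z$, and let $Y$ be an $a$-net of $B(e_0,2kR)$. By (2), $|Y|\le(128k^3)^\delta$, so $|Y|\le K-1$.

One pursuer chases from the start. Each $y\in Y$ is assigned another pursuer, its *sentry*. The sentry runs to $y$ at full speed and waits there. Once it stands at $y$ and the evader ends a round within distance $a$ of $y$, it starts chasing.

By (1), the first pursuer captures by round $2kR$. We may thus assume $\tau\le2kR$, so that $e_t\in B(e_0,2kR)$ for all $t\le\tau$.

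Suppose $a=0$. Then $Z$ is a single node and $Y$ is the whole ball. The sentry of $y=e_\tau$ starts within distance $\tau+1$ of $y$. After $\tau$ rounds it is within distance $1$ of $y$, so it captures.

Suppose $a\ge1$. We have

$$16k^2a\le R\le d(e_0,Z)\le2\tau+1,$$

and hence $\tau\ge8k^2a$. Put $u=\tau-ka$, so that $u\ge7k^2a$. Choose $y\in Y$ within distance $a$ of $e_u$. The sentry of $y$ starts at distance at most

$$2a+(\tau+1)+ka+a\;=\;u+(2k+3)a+1\;\le\;u+6ka\;\le\;u+\lfloor u/k\rfloor$$

from $y$. It therefore reaches $y$ by round $u$, and it starts chasing by the end of that round. By (1), it captures by round $u+ka=\tau$. ∎

### A.2 Proof of Lemma 2

Put $x_0=d(p_0,e_0)$ and $x_t=d(p_t,e_{t-1})$ for $t\ge1$. Then $|x_t-x_{t-1}|\le2$.

Call time $0$ and the rounds in which the token is due its *update times*. They cut the time axis into intervals $[u,u+2^i]$ with $2^i\mid u$, where $i=\operatorname{lev}(u,x_u)$.

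We first show that if the token receives level $j$ at an update time $t$, then

$$x_t<(2A+2)2^j.\tag{4}$$

This is clear if $x_t<A2^{j+1}$. Otherwise, the maximality of $j$ shows that $t$ is an odd multiple of $2^j$. Then $t'=t-2^j$ is a multiple of $2^{j+1}$.

If $t'$ were interior to one of the intervals, that interval would have length at least $2^{j+2}$ and would end no earlier than $t'+2^{j+1}>t$. This is impossible because $t$ is an update time. So $t'$ is an update time, and its level is at most $j$. Since $2^{j+1}\mid t'$, this forces $x_{t'}<A2^{j+1}$. Now (4) follows from $x_t\le x_{t'}+2^{j+1}$.

Next, consider a replacement of $(j,y)$ by $(j',y')$ in round $t$. Condition (C1) holds by definition. Applying (4) at time $t-2^j$ gives

$$x_t<(2A+4)2^j<A2^{j+2},$$

so $j'\le j+1$. The node $y$ is within distance $r_j$ of $p_{t-2^j}$. Therefore

$$d(y,y')\le r_j+2^j+r_{j'}\le\Big(1+\frac3{16k}\Big)2^j,$$

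which gives (C2).

The distance $d(y',e_{t-1})$ differs from $x_t$ by at most $r_{j'}\le2^{j'}$. The upper bound in (C3) thus follows from (4). The lower bound follows because $x_t\ge A2^{j'}$ whenever $j'\ge1$.

Finally, suppose $d(p_t,e_t)\le1$, so that $x_t\le2$. Let $u<t$ be the last update time before $t$, and let $j$ be its level. Then $x_u\le2+2\cdot2^j<A2^j$, which forces $j=0$. Hence the token is due in round $t$. It receives level $\operatorname{lev}(t,x_t)=0$ and position $\pi_0(p_t)=p_t$. ∎

### A.3 Proof of Lemma 3

Suppose that the queue is nonempty at the end of round $t$. Let $u\le t$ be the first round such that the queue is nonempty at the end of each of the rounds $u,\dots,t$. The queue was empty before round $u$, so the token jumped in round $u$. Let $j$ be its level before that jump, and put

$$u_0=u-2^j,\qquad \Lambda=t-u_0.$$

The token has level $0$ at the end of round $t$, so it was placed in round $t$. The jumps in rounds $u,\dots,t$ therefore close consecutive intervals that partition $[u_0,t]$. By (C2), their total length $W$ satisfies

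$$W\le\Big(1+\frac1{4k}\Big)\Lambda.$$

The pursuer moved at full speed during the $\Lambda-2^j+1$ rounds $u,\dots,t$ and did not empty the queue. Hence

$$W>(\Lambda-2^j+1)+\Big\lfloor\frac{\Lambda-2^j+1}{k}\Big\rfloor.\tag{5}$$

Suppose all these intervals have level $0$. Then each jump has length at most $1$, because lengths are integers. So $W\le\Lambda$, which contradicts (5).

Otherwise, let $i\ge1$ be the largest level among the intervals. When the token received level $i$, it was at distance at least $(A-1)2^i$ from the evader, by (C3) or by the initialization. Since then, the token has travelled at most $2\Lambda$ and the evader at most $\Lambda+1$. They are now within distance $1$, so

$$(A-1)2^i\le3\Lambda+2.$$

With $A=32k$ and $2\le 2^i$, this gives $\Lambda\ge10k\,2^i\ge20k$. In particular, $2^j\le2^i\le\Lambda/(10k)$. The right side of (5) is then at least

$$\Lambda-\frac{\Lambda}{10k}+\frac{9\Lambda}{10k}-\frac{\Lambda}{20k}=\Big(1+\frac3{4k}\Big)\Lambda>W,$$

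which is again a contradiction. ∎

### A.4 Proof of Theorem 1

**Running time.** By (C3) and the initialization, every level satisfies $2^j\le n$. The evader makes at most $2^j$ moves during the life of a level-$j$ token. So a token that is not an initial one always lies in $N_j\cap B(e,(3A+1)2^j)$, where $e$ is the evader's current node.

By (2), this set has at most $(64k(3A+1))^\delta$ points. For a given $e$, the number of possible tokens is thus at most

$$S=m'+(1+\log_2n)\big(64k(3A+1)\big)^\delta.$$

The rules do not distinguish between tokens, so only their multiset matters. By (3), the number of multisets is at most

$$\binom{S+m'}{m'}\le2^{S+m'}=n^{(2k)^{O(\delta)}}.$$

The rules depend on $t$ only through $\min\{t,n\}$ and $t\bmod H$, where $H$ is the largest power of two not exceeding $n$. Hence the token game has $n^{(2k)^{O(\delta)}}$ positions. Whether one multiset can follow another is a bipartite matching problem, and the matching tells each token where to move.

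Backward induction finds the positions from which the pursuers can force capture, and those from which the evader can force escape, together with the optimal times. All other positions have value $0$, and each side attains this value by staying outside the other side's winning set. This yields $\tilde V,\tilde\mu,\tilde\nu$ in time polynomial in the number of positions. The cells, the nets and the rules for executing $\mu$ and $\nu$ need only shortest path computations and one pass over the pursuers.

**Guarantee of $\nu$.** Let ordinary pursuers play arbitrarily. By Lemma 2, the rounded tokens form a legal play of the token game. The evader follows $\tilde\nu$ in it, so its payoff is at most $\tilde V$.

A real capture in round $t$ implies a capture in the token game by round $t$. For a free pursuer, this is Lemma 2. For any other pursuer, $d(e_t,F)\le t+1$.

Consequently, if the token play ends in an escape or never ends, the real play does the same. If the token play ends in a capture in round $t$, there was no earlier real capture. The real payoff is then at most $\gamma^t$, however the evader continues. In every case the real payoff is at most $\tilde V$.

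**Guarantee of $\mu$.** Let the evader play arbitrarily. The tokens follow $\tilde\mu$, so the token payoff is at least $\tilde V$.

A capture in the token game in round $t$ implies a real capture by round $t$. This follows from Lemma 1 if $d(e_t,F)\le t+1$, and from Lemma 3 otherwise. So either the two plays have the same outcome, or the real play ends in a capture no later than the token play ends. In both cases the real payoff is at least the token payoff. ∎

### A.5 Proof of Lemma 4

If $r=0$, routes are walks of the evader and plans are strategies of single pursuers. Covering a route means capturing by round $T$ before an escape. Only relevant pursuers can capture by round $T$, and they stay in $B(e_0,4T)$ until then. Both claims follow, where the plans stand still after a capture.

Now let $r\ge1$, so that $\rho=8kr\le0.08\,T/k^2$.

**From a policy to plans.** Given a route, run the policy against an imaginary evader, in blocks of $\rho'=\rho+2r$ rounds. In block $1$, this evader waits at $z_0$. In block $l\ge2$, it walks from $z_{l-2}$ to $z_{l-1}$ along a fixed shortest path and then waits.

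The policy captures it by round $T\le L\rho'$, say in block $l^*$. Freeze all agents at that moment. For each relevant pursuer, let $y_l$ be the image under $\pi$ of its position at the end of block $l$. Then $y_l$ depends only on $z_0,\dots,z_{l-1}$, and $d(y_{l-1},y_l)\le\rho'+2r=\rho+4r$. So these are plans.

The capturing pursuer is relevant. At the capture, the imaginary evader is within distance $\rho'$ of $z_{l^*-1}$. That pursuer's plan therefore satisfies

$$d(y_{l^*},z_{l^*})\le r+1+2\rho'\le3\rho.$$

Each of $z_0,\dots,z_{l^*-1}$ is within distance $\rho'$ of a node that the imaginary evader has visited by the time of its capture. Its distance from $X$ thus exceeds $T/k-2\rho\ge T/(2k)$. So none of them is exposed, and the route is covered.

**From plans to a policy.** Divide the real play into blocks of $\rho$ rounds and put $z_l=\pi(e_{l\rho})$. If the game ends early, extend the evader's walk by waiting. The sequence $(z_l)$ is a route.

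In block $l$, each pursuer runs to its landmark $y_l$. The distance is at most $\rho+5r$, including the initial offset from its start to $y_0$. A boosted pursuer can travel $\rho+8r$ in a block, so it arrives. It switches to chasing at the end of the first block $l$ with $d(y_l,z_l)\le h$.

Consider a pursuer whose plan covers the route. It switches at some $l\le L$ for which none of $z_0,\dots,z_{l-1}$ is exposed. At that moment it is within distance $3\rho+r\le4\rho$ of the evader. By (1), it captures by round

$$l\rho+4k\rho\le T+5k\rho\le(1+1/k)T.$$

Until then, the evader stays within distance $r+\rho+4k\rho\le6k\rho<T/(2k)$ of one of $z_0,\dots,z_{l-1}$. It therefore reaches no exit. ∎

### A.6 Proof of Theorem 2

The number of landmarks, $L$ and $Q$ are all bounded in terms of $k$ and $\delta$. The same is therefore true of the number $M$ of sketches. By (2), all degrees are at most $4^\delta$. One breadth-first search from each landmark and one pass over the pursuers compute the sketch in time $O(n+m)$.

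Routes, plans and covering are defined in terms of the sketch alone. Take the plans given by Lemma 4 for a pair that is winnable with margin, and delete duplicates. At most $Q$ plans start at any landmark. Every pair with the same sketch thus has enough pursuers to execute them. By the converse part of Lemma 4, they secure that pair. Storing one such family of plans for each sketch that has one proves the first consequence.

For the second, let $q_1,\dots,q_M$ be the probabilities of the sketches. The sketch of the fresh sample is missing from the training set with probability

$$\sum_{i=1}^Mq_i(1-q_i)^N\le\frac MN.\qquad∎$$

### A.7 Proof of Theorem 3

There are at most $n^L$ routes. We use the greedy argument of [14]. In one *pass*, go through the relevant pursuers. For each, add a plan that covers the largest number of routes not yet covered.

Let $U$ and $U'$ be the sets of uncovered routes before and after the pass. By Lemma 4, there are plans $P_i^*$, one per relevant pursuer, that cover all of $U'$. When pursuer $i$ was treated, every route in $U'$ was uncovered. Its chosen plan therefore newly covered at least as many routes as $P_i^*$ covers in $U'$. Summing over $i$ gives $|U|-|U'|\ge|U'|$.

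Each pass thus halves the number of uncovered routes, and $\lfloor L\log_2n\rfloor+1$ passes cover them all. Give each pass its own copy of the team and apply Lemma 4.

A best plan is found by backward induction over pairs consisting of a prefix $z_0,\dots,z_{l-1}$ and a landmark $y_{l-1}$. Maximize over $y_l$ a sum over $z_l$. If $d(y_l,z_l)\le h$ and the prefix has no exposed landmark, the summand is the number of uncovered routes that extend $z_0,\dots,z_l$. Otherwise it is the value of the extended pair, which is $0$ when $l=L$. This takes $n^{O(L)}$ time. ∎

### A.8 Proof of Theorem 4

**Part 1.** Take a CNF formula with $I$ variables and $J$ clauses. The numbers $2i-1$ and $2i$ denote the two literals of variable $i$. Put $H=J+2I+2$, and consider the box of integer points $v=(t,x,y)$ with

$$0\le t\le H,\qquad0\le x\le2I,\qquad1\le y\le J.$$

We call $t$ the layer. Each point gives a *main* node $v$ and a *starred* node $v^*$. Main nodes are joined by the following *forward* edges from layer $t$ to layer $t+1$:

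- for $t=0$, from $(0,2i-1,1)$ to $(1,2i-1,1)$ and to $(1,2i,1)$;
- for $1\le t\le J$, from $(t,x,y)$ to $(t+1,x,y')$ whenever $|y-y'|\le1$;
- for $t=J+1$, from $(t,x,y)$ to $(t+1,x,y)$ if $x=0$ or literal $x$ occurs in clause $y$;
- for $J+2\le t<H$, from $(t,x,y)$ to $(t+1,\max\{x-1,0\},y)$.

Join $u^*$ to $v^*$ when $\|u-v\|_\infty=1$. Join $v^*$ to the main node $u$ when $\|u-v\|_\infty\le1$ and the layer of $u$ is at most that of $v$.

The graph distance between nodes over $u$ and $v$ lies between $\|u-v\|_\infty$ and $\|u-v\|_\infty+2$. There are two nodes over each point, so the doubling dimension is bounded by an absolute constant.

The exits are the main nodes $(H,0,y)$. The evader starts at $(1,0,1)$. Pursuer $i$ starts at $(0,2i-1,1)$, and one more pursuer, the *escort*, starts at $(0,0,1)^*$.

*Suppose the formula is satisfiable.* When the evader is at $v$, the escort moves to $v^*$. Every reply other than a forward move then results in capture.

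In round $1$, each other pursuer moves to the true literal of its variable. It then advances one layer per round, copying the evader's $y$-coordinate in that layer. Let $(J+1,0,y)$ be the evader's node in layer $J+1$. Some pursuer holds a literal of clause $y$, so it can continue forward in row $y$. After round $H-1$, it is at $(H-1,x,y)$ with $x\le1$. This node is adjacent to the evader's node $(H,0,y)$. Hence $V(s)>0$.

*Suppose the formula is unsatisfiable.* For $v$ in layer $t$, put $\varphi(v)=t$ and $\varphi(v^*)=t-1$. Every edge changes $\varphi$ by at most $1$, and from a main node only a forward move increases it.

Let the evader always move forward, so that $\varphi(e_t)=t+1$. A pursuer adjacent to $e_t$ must have $\varphi\ge t$. It is therefore not the escort, and it has made only forward moves. Call such pursuers *punctual*.

After round $1$, the punctual pursuers define a partial assignment. Some clause $y$ contains none of their literals. The evader moves to row $y$ by layer $J+1$. Between layers $1$ and $J+2$, forward edges preserve $x$, so no punctual pursuer is adjacent to it. No punctual pursuer can enter layer $J+2$ in row $y$, and later forward edges preserve rows. So the evader escapes and $V(s)<0$.

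**Part 2.** It is NP-hard to approximate set cover within a factor $\frac12\ln N$ on instances of size $N$ [15]. Given such an instance and an integer $q$, put $\ell=10k\ge40$.

Create nodes $o,w,e_0,f$, a node for each set $S$, and a node for each element $u$. Add internally disjoint paths of length $\ell$:

- from $o$ to each set, and from each set to each of its elements;
- from $w$ to $e_0$, from $e_0$ to $f$, and from $f$ to each element.

Attach to each element a path of length $31$ that ends in an exit. Place $q$ *guards* at $o$, one further pursuer at $w$, and the evader at $e_0$. Let $T=3\ell$.

*If a cover of size $q$ exists, the pair is winnable with margin.* The guards walk to the sets of the cover in $\ell$ rounds. Assign each element to a guard whose set contains it.

From then on, suppose the evader is $x$ steps along the path from $f$ to $u$. The guard of $u$ moves to the node $x$ steps along its own path to $u$, and the other guards stay at or return to their sets. The evader is then captured if it ever reaches an element.

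The evader is thus confined to a tree of depth $3\ell$ rooted at $w$. The pursuer from $w$ descends towards it in this tree and captures by round $T$. Throughout, the evader is at distance at least $31>T/k$ from the exits.

*A policy that prevents escape reveals a cover.* Suppose the policy uses $\alpha$ boosted copies of each pursuer. Let the evader walk to $f$ in $\ell$ rounds. Each pursuer travels at most $\ell+10$ in this time, so there is no capture. Each copy of a guard is now at $o$, or on a path incident with exactly one set. We *select* all these sets, of which there are at most $\alpha q$.

For any element $u$, the evader can run to the exit of $u$ in $\ell+31$ further rounds. At most $17$ of these rounds are divisible by $k$. To capture it, some pursuer must now be within distance $\ell+31+17+1$ of that exit, and hence within distance $\ell+18$ of $u$.

The copies that started at $w$ are at distance at least $2\ell-10>\ell+18$ from $u$. A guard is at distance at least $2\ell$ from $u$ unless its selected set contains $u$. So the selected sets form a cover.

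Simulating the policy for $\ell$ rounds, for each value of $q$, and keeping the smallest cover found therefore approximates set cover within a factor $\alpha$. The graph has size polynomial in $N$. For small enough $c$ and large $N$, we have $\max\{1,c\log n\}\le\frac12\ln N$, which completes the proof. ∎
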